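# Optimal Sub-network Laplace Approximations under Neuron Exchangeability: Trees, Crosses and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sub-network Laplace approximation keeps $k$ parameters of a neural network random and freezes the rest, at the price of underestimating the predictive variance. Raha, Khare and Patra proved that the $k$ parameters with the largest squared gradients are an optimal choice when the off-diagonal gradient moments are invariant under all permutations of the parameters. They motivated this assumption in part by the exchangeability of neurons, which is a much weaker symmetry. We ask which sub-network is optimal under that weaker symmetry. For an $n\times n$ layer and $k=dn$ weights, we determine the optimal value to within two effective parameters, uniformly in the width, outside an explicit transition window. Above a critical $d$, every optimal sub-network is a $d$-regular, locally tree-like graph apart from a bounded number of neurons. Below it, a cross formed by all the weights of $d$ neurons is optimal to the same accuracy. The critical value scales as the cube root of the ratio of two gradient covariances. An arbitrarily small diagonal perturbation makes Gradient-Laplace and Greedy-Laplace nearly the worst possible choices.

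## 1 Introduction

The linearized Laplace approximation equips a trained network with predictive error bars, but it requires the inverse of a precision matrix with one row per parameter. Sub-network methods invert only the principal submatrix on an index set $S$. Common choices of $S$ are the trailing parameters (*Last $k$*, after [11]) and those with the smallest diagonal precision (*Subnet Diagonal* [5]).

Raha, Khare and Patra [10] compare such choices through the *idealized predictive variance* $IPV(S)$. They show that it increases with $S$, so the best sub-network of a given size is the one with the largest $IPV$. They propose *Gradient-Laplace*, which keeps the $k$ largest mean squared gradients, and *Greedy-Laplace*, which chooses $k$ of the top $2k$ by pivoting. Their optimality theorem for Gradient-Laplace assumes that the gradient second-moment matrix $\Lambda$ lies in the class $\mathcal C_{PI}$, whose members have all off-diagonal entries equal. Neuron exchangeability is one of the reasons offered for this class.

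A permutation of neurons, however, never maps two weights that share a neuron to two weights that do not. Exchangeability therefore allows these pairs to have different covariances, and the value of a sub-network then depends on the *graph* formed by its weights. **Which graph is best?**

We find two answers, separated by a phase transition. Above a critical number of weights per neuron, the weights should be spread evenly and should avoid short cycles (Theorem 1), and every near-optimal sub-network has this form (Theorem 2). Below it, they should be concentrated on a few complete neurons (Theorem 3). Ranking the weights by their diagonal entries can miss almost all of the attainable improvement (Theorem 4).

The link between two-way layouts and graph Laplacians is classical in experimental design, as is the competition between regular and star-like designs; see Bailey and Cameron [3]. The closest work we know is that of Johnson and Walters [8]. They give asymptotic upper and lower bounds on the least average resistance of a graph with a given average degree, and show that a mixed construction beats both natural candidates at degree three. For the determinant criterion, see [4]. Our objective is regularized and weights the two sides of a bipartite graph differently. This asymmetry drives the transition, and our bounds meet up to an additive constant on both sides of it.

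Section 2 sets up the problem, Section 3 describes the two designs, Section 4 states the results, and Section 5 evaluates the formulas. All proofs are in the appendix.

## 2 Setup

We use the regression setting of [10], with $N$ observations, noise variance $\sigma_0^2$ and equal prior variances. Write $\sigma_0^2V/N=\lambda I$, where $V$ is the prior precision. Let $\Lambda=E[\bar g(\mathbf x)\bar g(\mathbf x)^\top]$ be the second-moment matrix of the gradient of the network output. By [10, Appendix A.2],
$$IPV(S)=\frac{\sigma_0^2}{N}\operatorname{tr}\big[(\Lambda_{S,S}+\lambda I)^{-1}\Lambda_{S,S}\big],\qquad \mathrm{Dis}(S)=IPV_{full}-IPV(S).$$

We select among the weights $(i,j)$ of one $n\times n$ layer. Thus $S$ is a bipartite graph on $n$ *left* neurons $i$ and $n$ *right* neurons $j$. The budget is $|S|=k=dn$ for an integer $1\le d\le n$.

### 2.1 Neuron-exchangeable curvature

The block of $\Lambda$ for this layer is invariant under separate permutations of the left and right neurons exactly when
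$$\Lambda_{(i,j),(i',j')}=\alpha\,1\{i=i',\,j=j'\}+\beta\,1\{i=i'\}+\gamma\,1\{j=j'\}+\delta. \tag{1}$$
Its eigenvalues are $\alpha$, $\alpha+n\beta$, $\alpha+n\gamma$ and $\alpha+n\beta+n\gamma+n^2\delta$. Hence (1) is positive semidefinite at every width exactly when all four coefficients are nonnegative. Kronecker-factored curvature [9] with nonnegatively equicorrelated factors is an example. For $n\geq2$, the class $\mathcal C_{PI}$ forces $\beta=\gamma=0$.

We assume $\alpha,\delta\ge0$ and $\beta,\gamma>0$, and name the sides so that $\beta\le\gamma$. Put
$$q_1=\frac{\alpha+\lambda}{\beta}\ \ge\ q_2=\frac{\alpha+\lambda}{\gamma},\qquad d_c=\Big(\frac\gamma\beta\Big)^{1/3}-q_1 .$$
Define the *gain* $\Phi(S)$ by
$$IPV(S)=\frac{\sigma_0^2}{N}\cdot\frac{k\alpha+\lambda\,\Phi(S)}{\alpha+\lambda}. \tag{2}$$
Minimizing $\mathrm{Dis}$ is the same as maximizing $\Phi$. One unit of gain is worth at most $\sigma_0^2/N$, which is the contribution of a single well-determined parameter.

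## 3 Proposed Methods

**Lift design.** The first design is a random lift [1] of the complete bipartite graph $K_{d,d}$. It requires $d$ to divide $n$.

> **Algorithm 1.** Split each side into $d$ groups of $n/d$ neurons. Join each left group to each right group by an independent, uniformly random perfect matching. Return the union of these $d^2$ matchings.

Let $(T_1,T_2)$ be the positive solution of
$$\frac1{T_1}=q_1+\frac{d-1}{1+T_2},\qquad \frac1{T_2}=q_2+\frac{d-1}{1+T_1}. \tag{3}$$
It is unique, because the composite map $T_1\mapsto T_2\mapsto T_1$ is concave, bounded and positive at zero. The gain of this design per unit of width will tend to
$$\Psi_{\rm tree}=\frac{d\,(T_1+T_2)}{1+T_1+T_2}.$$

**Cross design.** The second design, for $d\geq2$, keeps whole neurons.

> **Algorithm 2.** Take all weights of the right neurons $1,\dots,d-1$ and all weights of the left neuron $1$. Add $d-1$ arbitrary weights to reach size $k$.

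The corresponding value is
$$\Psi_{\rm cross}=\frac{d-1}{d-1+q_1}+\frac1{1+q_2}.$$

**Computational complexity.** Each algorithm takes $O(k)$ operations. The choice between them depends only on $q_1$, $q_2$ and $d$.

## 4 Theoretical Results and Guarantees

All maxima and minima are over sub-networks of the layer with $k=dn$ weights, with no restriction on their degrees. The first result is proved in Appendix A.2.

**Theorem 1 (tree phase).** *Suppose that $d\ge\max\{4,\,d_c+3\}$, or that $q_2\ge3$. Then $\Phi(S)\le n\Psi_{\rm tree}+1$ for every $S$. If $d$ divides $n$, some output of Algorithm 1 has $\Phi(S)>n\Psi_{\rm tree}-1$, and hence*
$$\big|\max_S\Phi(S)-n\Psi_{\rm tree}\big|\le1 .$$
*A random output has $E\,\Phi(S)\ge n\Psi_{\rm tree}-4d^2(d+q_2)/q_2^2$.*

The optimal gain is of order $n$, while none of the errors depends on $n$. When $\beta=\gamma$, the theorem covers every $d\ge4$, whatever the prior and the sample size.

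Our second result (Appendix A.3) shows that the shape of the lift design is forced.

**Theorem 2 (structure).** *Under the hypothesis of Theorem 1 there is a constant $C=C(d,q_1,q_2)$ such that every $S$ with $\Phi(S)\ge n\Psi_{\rm tree}-t$, $t\geq0$, has the following properties.*

1. *The neurons whose degree differs from $d$, together with their selected weights, number at most $C(t+1)$.*
2. *After these neurons are deleted, for every $\ell$ at most $C(d+q_1)^\ell(t+1)$ weights lie on cycles of length at most $\ell$.*

*If $d$ divides $n$, this applies with $t=1$ to every optimal sub-network.*

When the two covariances are very unequal, the conclusion is reversed (Appendix A.4).

**Theorem 3 (cross phase).** *Suppose that $d\ge2$ and*
$$\frac\gamma\beta\ \ge\ \frac d{d-1}\,(d+q_1)^3. \tag{4}$$
*Then $\Phi(S)\le n\Psi_{\rm cross}+1$ for every $S$, and the output of Algorithm 2 has $\Phi(S)>n\Psi_{\rm cross}-2$. Moreover $\Psi_{\rm tree}<\Psi_{\rm cross}$, and every $d$-regular $S$ has $\Phi(S)\le n\Psi_{\rm tree}+1$.*

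To see how closely the phases meet, put $\chi=\gamma/\big(\beta(d+q_1)^3\big)$ and let $d\ge4$. Theorem 1 applies if $\chi\le(1-3/d)^3$, and Theorem 3 applies if $\chi\ge d/(d-1)$. **The transition is therefore at $\chi=1$, up to a factor $1+O(1/d)$.**

If $q_1\le1$, condition (4) holds for $2\le d\le d_c-1$, so at most four values of $d\geq2$ are left undecided. We do not determine the optimum inside the window. The mixed construction of [8] suggests that other structures can occur there.

Finally we consider the existing rules, applied to population moments. Under (1) all diagonal entries are tied. We break the ties by adding $\varepsilon(\alpha+\lambda)(i+j)/(2n)$ to the diagonal entry of weight $(i,j)$. The next result is proved in Appendix A.5.

**Theorem 4 (diagonal rules).** *Let $\varepsilon>0$, and let $\hat S$ be chosen by Gradient-Laplace, Greedy-Laplace or Subnet Diagonal for the perturbed matrix. Then, for that matrix,*
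$$\max_S\mathrm{Dis}(S)-\mathrm{Dis}(\hat S)\le(1+q_2)\Big(\varepsilon d+\frac{4\sqrt{dn}+2}{n}\Big)\Big(\max_S\mathrm{Dis}(S)-\min_S\mathrm{Dis}(S)\Big).$$

On $\mathcal C_{PI}$, Gradient-Laplace covers the whole distance from the worst sub-network to the best [10, Theorem 2]. Under neuron exchangeability, the fraction it covers tends to zero as $n\to\infty$ and $\varepsilon\to0$.

## 5 Numerical Illustration

The table gives the limit of $\Phi/n$ as $n\to\infty$. The entries are computed from the formulas; we report no experiments on trained networks. Last $k$ keeps $d$ complete neurons on one side, and we give it the better orientation, with value $d/(d+q_2)$. Bold entries are optimal by the theorem shown.

| $q_1$ | $q_2$ | $d$ | Lift | Cross | Last $k$ | Diagonal rules ($\varepsilon\to0$) | Theorem |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 4 | **1.509** | 1.250 | 0.800 | 0 | 1 |
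| 1 | 0.005 | 4 | 1.734 | **1.745** | 0.999 | 0 | 3 |
| 1 | 0.005 | 8 | **1.872** | 1.870 | 0.999 | 0 | 1 |

The last two rows share the same curvature and differ only in the budget. By (2), differences in gain affect $IPV$ at first order when $\alpha$ is at most of order $\lambda$. When $\alpha\gg\lambda$, all sub-networks have $IPV$ close to $\sigma_0^2k/N$, and the gain ranks them by the remaining term.

## Appendix A: Proofs of the Theoretical Results

### A.1 Reduction to a graph Laplacian

Let $\varphi(x)=x/(1+x)$. Let $\Gamma$ be the $2n\times k$ matrix with one column $\mathbf e_i-\mathbf e_j$ for each $(i,j)\in S$, so that $L=\Gamma\Gamma^\top$ is the Laplacian of $S$. Let $Q$ be diagonal, with entry $q_v=q_1$ at left vertices and $q_v=q_2$ at right vertices. By (1) and (2),
$$\Phi(S)=\operatorname{tr}\varphi\Big(\Gamma^\top Q^{-1}\Gamma+\frac{\delta}{\alpha+\lambda}\mathbf 1\mathbf 1^\top\Big). \tag{5}$$

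Put $H=Q+L$ and $G=H^{-1}$, and define
$$F(S)=\operatorname{tr}\varphi(\Gamma^\top Q^{-1}\Gamma)=\operatorname{tr}\varphi(Q^{-1/2}LQ^{-1/2})=\operatorname{tr}(LG)=2n-\operatorname{tr}(QG).$$
By eigenvalue interlacing, $F$ increases with $S$ and
$$F(S)\le\Phi(S)\le F(S)+1. \tag{6}$$

For an edge $e=(i,j)$ of $S$, set
$$g_e=G_{ij},\qquad a_e=G_{ii}-G_{ij},\qquad b_e=G_{jj}-G_{ij},\qquad s_e=1-a_e-b_e.$$
Then $F(S)=\sum_e(a_e+b_e)$. The diagonal entries of $HG=I$ give
$$\pi_i:=\sum_{e\ni i}a_e=1-q_1G_{ii},\qquad \pi_j:=\sum_{e\ni j}b_e=1-q_2G_{jj}. \tag{7}$$

Consider the walks from $i$ to $j$ whose interior avoids $i$ and $j$. Weight each by the product of $(q_v+\deg v)^{-1}$ over its interior vertices, and let $c_e$ be the total weight. The edge $e$ itself contributes $1$, so $c_e\ge1$.

**Lemma 1.** *The numbers $a_e,b_e,g_e,s_e$ are positive, and $g_es_e\ge c_e\,a_eb_e$.*

*Proof.* Let $P=\{i,j\}$ and let $U$ be its complement. The Neumann series shows that $G$ and $H_{UU}^{-1}$ are entrywise nonnegative. It also shows that the Schur complement
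$$\Sigma=H_{PP}-H_{PU}H_{UU}^{-1}H_{UP}=(G_{PP})^{-1}$$
has off-diagonal entry $-c_e$. Since $H\mathbf 1=(q_v)_v$, the vector $\Sigma\mathbf 1=q_P-H_{PU}H_{UU}^{-1}q_U$ has positive entries $y_1,y_2$. Inverting $\Sigma$, with $D=c_e(y_1+y_2)+y_1y_2$, gives
$$a_e=\frac{y_2}D,\qquad b_e=\frac{y_1}D,\qquad g_e=\frac{c_e}D,\qquad s_e=\frac{(c_e-1)(y_1+y_2)+y_1y_2}{D}\ge\frac{y_1y_2}D. \qquad\square$$

The reference values of these quantities are
$$s=\frac1{1+T_1+T_2},\qquad a=sT_1,\qquad b=sT_2,\qquad g=sT_1T_2.$$
They satisfy $s=1-a-b$, $gs=ab$ and $\Psi_{\rm tree}=d(a+b)$. By (3),
$$q_1(a+g)+da=1=q_2(b+g)+db. \tag{8}$$

### A.2 Proof of Theorem 1

Put $\nu_1=1-q_1T_1a$ and $\nu_2=1-q_2T_2b$. Since $q_1T_1\le1$ and $q_2T_2\le1$, both lie in $[s,1]$. Let $w_1=q_1/\nu_1$ and $w_2=q_2/\nu_2$, and define
$$\mathcal Q(A,B)=w_1\big[(A+T_1B)^2+T_1^2AB\big]+w_2\big[(B+T_2A)^2+T_2^2AB\big].$$
Write $A_e=a_e-a$, $B_e=b_e-b$ and $\eta_e=(1-1/c_e)g_e\ge0$.

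**Lemma 2.** *There is a constant $\mu=\mu(d,q_1,q_2)>0$ such that every $S$ with $dn$ edges satisfies*
$$\mu\big(n\Psi_{\rm tree}-F(S)\big)\ge\sum_e\big[\mathcal Q(A_e,B_e)+\eta_e(w_1a_e+w_2b_e)\big]+\sum_i(\pi_i-da)^2+\sum_j(\pi_j-db)^2. \tag{9}$$

*Proof.* Lemma 1 gives $a_eg_e\ge b_ea_e^2/s_e+\eta_ea_e$. From $(a_e-T_1s_e)^2\geq0$ we get
$$\frac{a_e^2}{s_e}\ge2T_1a_e-T_1^2s_e=T_1a+T_1(2+T_1)A_e+T_1^2B_e.$$
Multiply by $b_e=b+B_e>0$, add $a_e^2$, and use $bT_1=g$. This yields
$$a_e(a_e+g_e)\ge a(a+g)+(2a+2g+T_1g)A_e+T_1(a+g)B_e+R_e, \tag{10}$$
where $R_e=(A_e+T_1B_e)^2+T_1^2A_eB_e+\eta_ea_e$.

On the other hand, $a_e+g_e=G_{ii}$, so (7) gives
$$q_1\sum_ea_e(a_e+g_e)=\sum_i\pi_i(1-\pi_i)=ka(1-da)+(1-2da)\sum_eA_e-\sum_i(\pi_i-da)^2.$$
Insert (10) on the left. By (8) the constant terms cancel, and the coefficient of $\sum_eA_e$ becomes $1+q_1T_1g=\nu_1+q_1T_1(a+g)$. Thus
$$0\ge\nu_1\sum_eA_e+q_1T_1(a+g)\sum_e(A_e+B_e)+q_1\sum_eR_e+\sum_i(\pi_i-da)^2.$$
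Divide by $\nu_1\le1$ and add the corresponding inequality for the right side. Since $\sum_e(A_e+B_e)=F(S)-n\Psi_{\rm tree}$, we obtain (9) with $\mu=1+w_1T_1(a+g)+w_2T_2(b+g)$. $\square$

**Lemma 3.** *Under the hypothesis of Theorem 1, the form $\mathcal Q$ is positive definite.*

*Proof.* Let $\rho=w_1/w_2$ and $T=T_1$. The diagonal coefficients of $\mathcal Q$ are positive, and its determinant is positive exactly when
$$\rho T^3\Big(1+\frac T4\Big)+\frac{T_2^3}{\rho}\Big(1+\frac{T_2}4\Big)+T^2T_2\Big(1+\frac{T_2}4\Big)+TT_2^2\Big(1+\frac T4\Big)<(1-TT_2)^2. \tag{11}$$
We first establish three bounds.

*(a) $T\le T_2<1/2$.* If $T>T_2$, then $a>b$, which contradicts (8) because $q_1\ge q_2$. If $d\ge4$, (3) now gives $1/T_2>3/(1+T_2)$, so $T_2<1/2$. If $q_2\ge3$, then $T_2\le1/3$.

*(b) $\rho\ge1$.* By (3) and (a), $1/T-1/T_2\le q_1-q_2$. Multiplying by $q_1T\,q_2T_2\le1$ gives $q_1q_2(T_2-T)\le q_1-q_2$. Since $s(T+T_2)<1$,
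$$q_1\nu_2-q_2\nu_1=q_1-q_2-q_1q_2\,s\,(T_2^2-T^2)\ge0.$$

*(c) $\rho\le\rho^*:=(1-T)^4(1+2T)/T^3$.* Since $\nu_1\ge s$ and $\nu_2\le1$, we have $\rho\le(q_1/q_2)(1+q_1T^2)$. If $q_2\ge3$, then $T\le1/3$ and $\rho T^3\le T^2(1+T)/3\le4/81<(1-T)^4$.

Otherwise $d\ge\max\{4,d_c+3\}$. By (3), $(d-1)T_2\le1+T\le1+T_2$. Hence
$$\frac1T=q_1+d-1-\frac{(d-1)T_2}{1+T_2}\ge q_1+d-2\ge\Big(\frac{q_1}{q_2}\Big)^{1/3}+1,$$
that is, $(q_1/q_2)T^3\le(1-T)^3$. Also $q_1T=1-(d-1)T/(1+T_2)\le1-2T$, so $1+q_1T^2\le(1-T)(1+2T)$. This proves (c).

For fixed $\rho$ and $T$, the left side of (11) minus the right side is strictly increasing in $T_2$. Setting $T_2=1/2$, it suffices to prove
$$\rho T^3\Big(1+\frac T4\Big)+\frac9{64\rho}+\frac38T^2+\frac54T\le1\qquad(0<T\le\tfrac12,\ \ 1\le\rho\le\rho^*). \tag{12}$$
The left side is convex in $\rho$, so we check the endpoints. At $\rho=1$ it increases with $T$ and equals $1$ at $T=1/2$. At $\rho=\rho^*$ the first term equals
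$$1-\tfrac74T-\tfrac52T^2(1-T)(1-2T)+\tfrac14T^5+\tfrac12T^6\ \le\ 1-\tfrac{55}{32}T.$$
Since $1/\rho^*\le(T/(1-T))^3\le2T$, the other terms sum to at most $(\frac9{32}+\frac3{16}+\frac54)T=\frac{55}{32}T$. This proves (12). $\square$

Lemmas 2 and 3 give $F(S)\le n\Psi_{\rm tree}$. With (6), this is the upper bound of Theorem 1. The two lower bounds follow from (6) and the next two lemmas, which hold for all $q_1\geq q_2>0$.

**Lemma 4.** *If $d$ divides $n$, some output of Algorithm 1 has $F(S)>n\Psi_{\rm tree}-1$.*

*Proof.* We average over lifts with determinantal weights, as in volume sampling [2]. Let $h=n/d$ and $K=K_{d,d}$.

The nonzero eigenvalues of $\Gamma^\top Q^{-1}\Gamma$ for $K$ are $d/q_1$ and $d/q_2$, each $d-1$ times, and $d/q_1+d/q_2$ once. By (8), $da\le\varphi(d/q_1)$ and $db\le\varphi(d/q_2)$. Therefore
$$F(K)>d\big(\varphi(d/q_1)+\varphi(d/q_2)\big)-1\ge d\,\Psi_{\rm tree}-1. \tag{13}$$
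This settles $h=1$, so let $h\ge2$.

Put $Z_S(\tau)=\det(\tau Q+L)$, so that $Z_S'(1)/Z_S(1)=2n-F(S)$. For a bipartite graph $Y$ let
$$\mathcal M_Y(\tau)=\sum_{\text{matchings }M\text{ of }Y}(-1)^{|M|}\prod_{v\text{ not covered by }M}(\tau q_v+d).$$
Hall, Puder and Sawin [6, Theorem 1.8 and the display after it] prove the following for any connected graph $K$. The expected adjacency characteristic polynomial of a uniform $h$-lift equals the characteristic polynomial of $K$ times the expected matching polynomial of a uniform $(h-1)$-lift $Y$.

Our graphs are bipartite with sides of equal size. Evaluating this identity at $x=\sqrt{(\tau q_1+d)(\tau q_2+d)}$ therefore gives
$$E\,Z_S(\tau)=Z_K(\tau)\,E\,\mathcal M_Y(\tau). \tag{14}$$

Set $\tau=1$. We claim that every induced subgraph $X$ of $Y$ has $\mathcal M_X>0$, and that
$$\frac{\mathcal M_X}{\mathcal M_{X-v}}\ge q_1+d-\deg_X(v)\,\frac{T_2}{1+T_2} \tag{15}$$
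for left vertices $v$, with the symmetric bound for right vertices. Use induction on the number of vertices and the recursion of [7],
$$\mathcal M_X=(q_v+d)\mathcal M_{X-v}-\sum_{u\sim v}\mathcal M_{X-v-u}.$$
A neighbour $u$ of a left vertex $v$ has degree at most $d-1$ in $X-v$. The induction hypothesis and (3) give $\mathcal M_{X-v}/\mathcal M_{X-v-u}\ge1+1/T_2$. This proves (15), and with it positivity.

For $X=Y$, the right side of (15) equals $1/(a+g)$. Using (8),
$$\frac{\mathcal M_Y'(1)}{\mathcal M_Y(1)}=\sum_vq_v\frac{\mathcal M_{Y-v}}{\mathcal M_Y}\le(n-d)(2-\Psi_{\rm tree}).$$
Some lift has $Z_S'/Z_S\le EZ_S'/EZ_S$ at $\tau=1$. By (14), this lift satisfies
$$2n-F(S)\le2d-F(K)+(n-d)(2-\Psi_{\rm tree}).$$
Now apply (13). $\square$

**Lemma 5.** *Every $d$-regular $S$ has $F(S)\le n\Psi_{\rm tree}$. For Algorithm 1, $E\,F(S)\ge n\Psi_{\rm tree}-4d^2(d+q_2)/q_2^2$.*

*Proof.* Consider a walk that, at a vertex $u$, dies with probability $q_u/(q_u+d)$ and otherwise moves to a uniform neighbour. By the Neumann series, $q_vG_{vv}$ is the probability that the walk started at $v$ dies at $v$. Lift the walk to the universal cover, which is the $d$-regular tree.

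On the tree, let $t_1$ be the probability that the walk from a left vertex ever reaches a specified neighbour, and define $t_2$ likewise for a right vertex. Then $(q_1+d)t_1=1+(d-1)t_1t_2$, and symmetrically. So the numbers $t_1/(1-t_1)$ and $t_2/(1-t_2)$ solve (3), and equal $T_1$ and $T_2$.

The lifted walk from a left vertex therefore dies at its starting point with probability $q_1/(q_1+d-dt_2)=q_1(a+g)$. From a right vertex the probability is $q_2(b+g)$. By (8),
$$n\Psi_{\rm tree}-F(S)=\sum_vP_v(\text{the walk dies at }v\text{, but its lift does not die at its starting point})\ge0.$$

The event on the right requires the traversed edges to contain a cycle. For a random $h$-lift, condition on the projection of the walk to $K_{d,d}$, which is independent of the lift. Let $\ell$ be its length, and reveal the matchings along the walk. A new edge at step $t\le h$ ends at a previously visited vertex with probability at most $t/(h-t+1)$. So a cycle appears with probability at most $\ell(\ell+1)/h$, a bound that is trivial if $\ell>h/2$.

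The length $\ell$ is dominated by a geometric variable with continuation probability $d/(d+q_2)$, so $E[\ell(\ell+1)]\le2d(d+q_2)/q_2^2$. Summing over the $2dh$ vertices finishes the proof. $\square$

### A.3 Proof of Theorem 2

By (6), the left side of (9) is at most $\mu(t+1)$. By Lemma 3, $\mathcal Q(A,B)\ge c_0(A^2+B^2)$ for some $c_0=c_0(d,q_1,q_2)>0$, and every term on the right of (9) is nonnegative.

For a left vertex $i$ we have $a(\deg i-d)=(\pi_i-da)-\sum_{e\ni i}A_e$. The Cauchy–Schwarz inequality gives
$$a^2(\deg i-d)^2\le(\deg i+1)\Big[(\pi_i-da)^2+\sum_{e\ni i}A_e^2\Big].$$
If $\deg i\ne d$, then $\deg i+1\le(d+2)|\deg i-d|$. Hence $\deg i+1$ is at most $(d+2)^2/a^2$ times the bracket. Summing over such $i$, treating the right side in the same way, and applying (9) proves part 1.

For part 2, put $M=d+q_1$. Let $e=(i,j)$ lie on a cycle of length at most $\ell$ whose vertices all have degree $d$ in $S$. We use three bounds.

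- The rest of the cycle is a walk counted in $c_e$, so $c_e\ge1+M^{2-\ell}$ and $1-1/c_e\ge M^{2-\ell}/2$.
- The identity $(HG)_{ij}=0$ gives $Mg_e\ge G_{jj}\ge1/M$.
- By Cauchy–Schwarz, $a_e+b_e=(\mathbf e_i-\mathbf e_j)^\top G(\mathbf e_i-\mathbf e_j)\ge1/H_{ii}=1/M$.

Since $w_1,w_2\ge q_2$, each such edge contributes at least $q_2M^{-\ell-1}/2$ to the right side of (9). This proves part 2. The last assertion follows from Theorem 1. $\square$

### A.4 Proof of Theorem 3

Put $r=d-1$, $z_0=1/(r+q_1)$, $\theta=rz_0$ and $\omega=1/(1+q_2)$, so that $\Psi_{\rm cross}=\theta+\omega$. Condition (4) reads
$$q_2\le\frac rd\cdot\frac{q_1}{(d+q_1)^3}. \tag{16}$$
In particular $q_2\le z_0^2\le\theta^2\le1$, and so $\omega\ge1/2>q_1z_0^2$.

**Lemma 6.** *Assume (16). Let $a,b,g$ be any positive numbers with $a+b<1$ and $g(1-a-b)\ge ab$. Put $x=a+g$ and $y=b+g$, and suppose that $q_1x<1$ and $b\le1-q_2y$. Let $u=a/(1-q_1x)$ and $v=b/(1-q_2y)$. Then*
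$$a+b\le q_1z_0^2+\theta^2u+(\omega-q_1z_0^2)\,v, \tag{17}$$
*with strict inequality if $v<1$.*

*Proof.* Let $z=a/(1-b)\in(0,1)$. The hypothesis on $g$ says $g(1-z)\ge bz$. Hence
$$g\ge yz,\qquad x=(1-b)z+g\ge z+bz^2.$$
Define $W=q_1z_0^2-z+\theta^2z/(1-q_1x)$. The right side of (17) minus the left side equals
$$(1-b)W-q_1z_0^2(v-b)-(b-\omega v).$$
We have $v-b=q_2vy$ and $1-\omega=q_2\omega$, so
$$b-\omega v=(1-\omega)\big(b(1-v)-vg\big)\le(1-\omega)\,b(1-v)-\omega z(v-b).$$
Writing $1-b=(1-v)+(v-b)$, we see that the difference is at least
$$(1-v)\big[W-(1-\omega)b\big]+(v-b)\big[W-q_1z_0^2+\omega z\big].$$
Here $b\le v\le1$, and the second bracket is at least $z(\theta^2-q_2)\ge0$. Since $1-\omega<q_2$, it remains to prove $W\ge q_2b$.

As $q_1z\le q_1x<1$, we may write $z=1/(J+q_1)$ with $J>0$, so that $1-q_1z=Jz$. Convexity and $x\ge z+bz^2$ give
$$\frac1{1-q_1x}\ge\frac1{Jz}+\frac{q_1b}{J^2}.$$
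Substituting into $W$ and using $b\le1$,
$$W\ge q_1z_0^2z\Big[\frac{(J-r)^2}J+\frac{b\,r^2}{J^2}\Big]\ge b\,q_1z_0^2z\,\kappa,\qquad\kappa:=\frac{(J-r)^2}J+\frac{r^2}{J^2}.$$
By (16), it suffices to show that $z_0^2z\kappa\ge(r/d)(d+q_1)^{-3}$. The AM–GM inequality gives $(r+q_1)^2(r+3+q_1)\le(d+q_1)^3$. We distinguish two cases.

*Case $J\le r+3$.* Here $z_0^2z\ge(d+q_1)^{-3}$. If $J\le r$, then $\kappa\ge1$. If $J>r$, Cauchy–Schwarz gives $\kappa\,(1/J+1)\ge1$, so $\kappa\ge J/(J+1)\ge r/d$.

*Case $J>r+3$.* With $\Delta=J-r$,
$$(r+3)J^2\kappa-J^3=r^2(\Delta^2-3\Delta+3)+(r+2)\Delta^3\ge0.$$
Thus $\kappa\ge J/(r+3)\ge(J+q_1)/(r+3+q_1)$, and $z_0^2z\kappa\ge(d+q_1)^{-3}$. $\square$

*Upper bound.* By Lemma 1 and (7), Lemma 6 applies to $(a_e,b_e,g_e)$ for every edge, with $u_e=a_e/\pi_i$ and $v_e=b_e/\pi_j$. The $u_e$ sum to $1$ at each non-isolated left vertex, so $\sum_eu_e\le n$. Likewise $\sum_ev_e\le n$. Summing (17) over the $dn$ edges gives
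$$F(S)\le n\big(rq_1z_0^2+\theta^2+\omega\big)=n(\theta+\omega)=n\Psi_{\rm cross}.$$

*Lower bound.* Consider the cross before the arbitrary weights are added. Compress $Q^{-1/2}LQ^{-1/2}$ to the sum of three subspaces:

- the span of the left vertices $i\ge2$;
- the span of the right vertices $j\ge d$;
- the zero-sum vectors on the right vertices $j\le d-1$.

The compression is diagonal. Its entries are $r/q_1$, $1/q_2$ and $n/q_2$, with multiplicities $n-1$, $n-d+1$ and $d-2$. Interlacing gives $F\ge(n-1)\Psi_{\rm cross}>n\Psi_{\rm cross}-2$, and adding weights cannot decrease $F$.

*Regular sub-networks.* By (8), the reference values $(a,b,g)$ of Appendix A.1 satisfy the hypotheses of Lemma 6 with $u=v=1/d<1$. Multiplying the strict form of (17) by $d$ gives $\Psi_{\rm tree}<\Psi_{\rm cross}$. Lemma 5 bounds $F$ for regular graphs.

In each case, (6) converts the bound on $F$ into the stated bound on $\Phi$. $\square$

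### A.5 Proof of Theorem 4

Let $\Phi_\varepsilon$ be the gain of the perturbed matrix, defined by (2). The perturbation adds a diagonal matrix with entries in $[0,\varepsilon]$ to the argument of $\varphi$ in (5). Since $\varphi$ is increasing and $1$-Lipschitz on $[0,\infty)$, Weyl's inequalities give
$$0\le\Phi(S)\le\Phi_\varepsilon(S)\le\Phi(S)+\varepsilon k.$$

Let $m=\min\{n,\lceil2\sqrt k\,\rceil\}$. The $2k$ weights with the largest values of $i+j$ lie in an $m\times m$ corner of the layer, however ties are broken. The same holds for the $2k$ smallest values. Each of the three rules therefore selects a set $\hat S$ that touches at most $2m$ neurons.

The range of the matrix in (5) lies in the span of the edge-indicator vectors of these neurons, so its rank is at most $2m$. Hence
$$\Phi_\varepsilon(\hat S)\le4\sqrt k+2+\varepsilon k.$$

Any $S$ that contains a perfect matching has $\Phi_\varepsilon(S)\ge F(S)\ge n\,\varphi(1/q_1+1/q_2)\ge n/(1+q_2)$. Since $\min\Phi_\varepsilon\ge0$,
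$$\Phi_\varepsilon(\hat S)-\min\Phi_\varepsilon\le\frac{\Phi_\varepsilon(\hat S)}{\max\Phi_\varepsilon}\big(\max\Phi_\varepsilon-\min\Phi_\varepsilon\big)\le(1+q_2)\,\frac{4\sqrt k+2+\varepsilon k}{n}\,\big(\max\Phi_\varepsilon-\min\Phi_\varepsilon\big).$$
The theorem follows because $\mathrm{Dis}$ is a decreasing affine function of $\Phi_\varepsilon$. $\square$
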